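# Resource Decomposition for Online Resource Allocation: Semidefinite Logarithmic Correction and a Phase Transition in the Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Resource allocation problems are commonly split by resource. The value function is approximated by a sum of single-resource functions, which yields both an upper bound and a bid-price policy. Chen and Zhang (2026) showed that the optimal value over $n$ periods equals the fluid benchmark minus $\Gamma\log n$, up to a constant. We determine how much of this correction survives the split, for smooth instances in which all resources bind. The best separable upper bound has the same expansion, with $\Gamma$ replaced by the value of an explicit semidefinite program. This value is strictly smaller whenever resources interact, whereas sums of two-resource functions recover $\Gamma$ exactly. For interacting resources, the classical dynamic programming decomposition policy undergoes a phase transition. Its optimality gap has order $\log n$, $\log^2 n$, or $n^{(1-2\mu)/(2-2\mu)}$ according as an explicit eigenvalue $\mu$ is above, at, or below $1/2$. The smallest gap attainable by any monotone separable bid prices is then $\Theta(\log n)$.

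*Subject classifications:* Online resource allocation, network revenue management, dynamic programming decomposition, approximate linear programming.

## 1 Introduction

We consider a decision maker who holds stocks of $m$ resources and faces $n$ independent, identically distributed opportunities. Each opportunity offers finitely many actions, and each action exchanges a bundle of resources for a reward. The associated dynamic program has an $m$-dimensional state and can rarely be solved.

A standard remedy in revenue management is to decompose the problem by resource. Imposing the Bellman inequalities on a sum of single-resource functions gives an upper bound that improves on the fluid relaxation. Solving one dynamic program per resource, with all other resources charged at their fluid prices, gives the widely used *dynamic programming (DP) decomposition policy*.

Chen and Zhang (2026) provide a scale on which the accuracy of these methods can be measured. They show that the optimal value is $n\phi^{\mathrm F}-\Gamma\log n+O(1)$, and that the dynamic fluid policy, which re-solves for all prices jointly, has the same expansion. Here $\Gamma=\frac12\operatorname{tr}(Q\Sigma)$, where $-Q$ is the Hessian of the fluid value and $\Sigma$ is the covariance of consumption. This coefficient contains cross-resource terms, while a separable function has no mixed derivatives. We therefore ask: *how much of the logarithmic correction can be obtained one resource at a time?*

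For upper bounds, the answer is a semidefinite program (Theorem 4.1). The best separable bound has the same expansion, with coefficient
$$\tfrac12\max\{\operatorname{tr}(D\Sigma): D\text{ diagonal},\ 0\preceq D\preceq Q\}.$$
An analogous formula holds for every partition of the resources into blocks. Any partition that separates interacting resources leaves a logarithmic error, however large its blocks are. In contrast, overlapping blocks of size two leave only a constant error.

For policies, decomposition can cost far more than a logarithm (Theorem 4.2). The optimality gap of DP decomposition becomes polynomial once the smallest eigenvalue of a normalized Hessian falls below $1/2$. In a two-leg airline network with uniform fares, this happens exactly when more than half of the requests are for connections. When three quarters are, the gap is $\Theta(n^{1/3})$, although the dynamic fluid policy has a constant gap. Amplifying the price adjustments restores a logarithmic gap, and no monotone separable prices achieve a smaller order (Theorem 4.3).

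The proofs for the bounds use a damped quadratic Bellman certificate and a matching process in which the inventories of different blocks are re-coupled in every period. The proofs for the policies track how quickly the prices remove an inventory imbalance.

Sections 2 and 3 give the model and assumptions. Section 4 states the results, and Section 5 works out examples. Section 6 reduces the theorems to five propositions, whose complete proofs are in the appendices. Section 7 concludes.

### 1.1 Related Literature

**Separable Upper Bounds** Adelman (2007) introduced affine approximate linear programs for network revenue management, and Farias and Van Roy (2007) studied separable concave approximations. With finitely many fares, the separable bound coincides with the Lagrangian relaxation of Topaloglu (2009); see Kunnumkal and Talluri (2016) and Vossen and Zhang (2015). Talluri (2009) and Brown and Zhang (2023) compare the strength of relaxations of this kind. Laumer and Barz (2023) and Adelman et al. (2025) develop non-separable approximations. In our setting, earlier results place the error of the separable bound between zero and $\Gamma\log n+O(1)$. We determine it up to a constant.

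**Decomposition Policies** DP decomposition is described by Talluri and van Ryzin (2004) and developed further by Liu and van Ryzin (2008) and D. Zhang (2011). We are not aware of an earlier determination of the order of its loss. Logarithmic loss against the fluid or offline benchmark is known for other simple controls, including the linear correction of Jasin (2014) in pricing and the coordinatewise price updates of Lyu (2026). Bray (2025) shows that this order is unavoidable against the offline benchmark. Our lower bounds hold against the optimal online policy.

**Comparison with Chen and Zhang (2026)** We take from Chen and Zhang the model, the coefficient $\Gamma$, the stopped telescoping of one-period losses, and the idea of controlling consumption differences by score losses. Their work, like that of Wang and Wang (2022) on pricing, concerns re-solving the full fluid problem. With a single block, our expansions reduce to theirs. The new content lies in having two or more blocks.

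**Related Techniques** The eigenvalue threshold $1/2$ is familiar from stochastic approximation (Chung 1954) and Pólya urns (Janson 2004). For singleton blocks, our semidefinite program is a weighted minimum trace factor analysis problem (Shapiro 1982). J. Zhang (2026) uses Bellman certificates to prove regret lower bounds. We also use Lindeberg's replacement method and the comparison principle for monotone difference schemes.

### 1.2 Notation and Terminology

We write $[m]=\{1,\dots,m\}$. Norms are Euclidean or spectral, $\preceq$ is the semidefinite order, and $\wedge$ is the coordinatewise minimum. For $S\subseteq[m]$, $x_S$ and $X_{SS}$ denote a subvector and a principal submatrix. The letter $C$ denotes a positive constant that may change between occurrences. Constants may depend on the instance, but not on $n$. The index $h$ counts remaining periods.

## 2 Problem Formulation and Resource Decomposition

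### 2.1 The Online Resource Allocation Problem

The initial inventory is $n\rho$, for a fixed $\rho\in(0,\infty)^m$. In each period, the decision maker observes an independent copy of $\theta=(R_a,B_a)_{a\in\mathcal A}$, whose distribution is known. The finite set $\mathcal A$ contains a rejection action with $R_0=0$ and $B_0=0$. At inventory $c$, she selects an action with $B_a\le c$, earns $R_a$, and moves to $c-B_a$.

**Assumption 2.1.** $\mathbb E\max_aR_a\le\bar r<\infty$, and $B_a\in[0,\bar b]^m$ for all $a$.

We enlarge $\bar b$ so that $\bar b>\max_i\rho_i$. Let $V_n^\pi$ be the expected reward of a non-anticipating policy $\pi$, and let $V_n^{\mathrm{OPT}}=\sup_\pi V_n^\pi$. At a state $(h,c)$, we call $\xi=c/h-\rho$ the *imbalance*.

### 2.2 Fluid Relaxation and Dual Price

For $\lambda\in\mathbb R^m$, let $\mathcal V(\lambda)=\mathbb E\max_a\{R_a-\lambda^{\mathrm T}B_a\}$. This function is convex and Lipschitz. By weak duality, no policy earns more than $h\mathcal V(\lambda)+\lambda^{\mathrm T}c$ from $(h,c)$ when $\lambda\ge0$. The fluid value per period is
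$$\phi^{\mathrm F}(\rho)=\min_{\lambda\ge0}\{\lambda^{\mathrm T}\rho+\mathcal V(\lambda)\}.\tag{1}$$
We abbreviate it to $\phi$ and let $\lambda^*$ be a minimizer.

### 2.3 Separable Upper Bounds

A *certificate* is a sequence of bounded Borel functions $v_0=0,v_1,\dots,v_n$ on $\prod_i[0,n\rho_i]$ such that, for all $h\ge1$ and all $c$,
$$v_h(c)\ge\mathbb E\max_{a:B_a\le c}\{R_a+v_{h-1}(c-B_a)\}.\tag{2}$$
By induction, $v_h\ge0$ and $v_n(n\rho)\ge V_n^{\mathrm{OPT}}$.

For a family $\mathcal S$ of subsets of $[m]$, a certificate is *$\mathcal S$-separable* if $v_h(c)=\sum_{S\in\mathcal S}v_{h,S}(c_S)$ with bounded Borel summands. Let $V_n^{\mathcal S}$ be the infimum of $v_n(n\rho)$ over such certificates. The partition into singletons gives the separable approximate linear program. We write $V_n^{\mathrm{PAIR}}$ for the bound given by all subsets of size at most two. From now on, $\mathcal S$ denotes a partition.

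If $n\rho$ and all consumptions are integral, one may impose (2) at integer states only. Our proofs apply unchanged to that version.

### 2.4 The Decomposition Policies

A *bid-price policy* is given by measurable prices $p_h(c)\in\mathbb R_+^m$, which may depend on $n$. It selects the feasible action of smallest index that maximizes $R_a-p_h(c)^{\mathrm T}B_a$. Its rewards are nonnegative, since rejection is always feasible.

The **fluid decomposition policy** re-solves each block $S\in\mathcal S$ with all other prices frozen:
$$p_{h,S}(c)\in\operatorname*{arg\,min}_{\lambda_S\ge0}\big\{\lambda_S^{\mathrm T}c_S/h+\mathcal V(\lambda_S,\lambda^*_{S^c})\big\}.\tag{3}$$
If a resource in $S$ is depleted, any nonnegative price may be used. With one block, this is the dynamic fluid policy.

The **DP decomposition policy** uses singleton blocks, and we consider it in the classical setting $B_a\in\{0,1\}^m$. For each resource $i$ and integer $k\ge0$, set $J_0^i(k)=0$ and
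$$J_h^i(k)=\mathbb E\max_{a:B_{ai}\le k}\Big\{R_a-\sum_{j\ne i}\lambda_j^*B_{aj}+J^i_{h-1}(k-B_{ai})\Big\}.\tag{4}$$
The bid prices are $p_{h,i}(c)=J^i_{h-1}(\lfloor c_i\rfloor)-J^i_{h-1}(\lfloor c_i\rfloor-1)$. The price is irrelevant when $c_i<1$.

More generally, a bid-price policy is *monotone and $\mathcal S$-separable* if each $p_{h,S}$ depends only on $c_S$ and
$$\big(p_{h,S}(c_S)-p_{h,S}(c'_S)\big)^{\mathrm T}(c_S-c'_S)\le0 .$$
For singleton blocks, this says that each price is nonincreasing in its own inventory.

## 3 The Non-Degeneracy Conditions

**Assumption 3.1 (Local Smoothness and Curvature).** All coordinates of $\lambda^*$ are positive. Near $\lambda^*$, the function $\mathcal V$ is twice differentiable with an $\alpha$-Hölder Hessian, for some $\alpha\in(0,1)$. Moreover, $H=\nabla^2\mathcal V(\lambda^*)\succ0$.

It follows that $\nabla\mathcal V(\lambda^*)=-\rho$. By conjugacy and the inverse function theorem, Assumption 3.1 is the local smoothness condition of Chen and Zhang (2026) in the case where every resource binds and the Hessian is nonsingular. In that case,
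$$Q\triangleq H^{-1}=-\nabla^2\phi^{\mathrm F}(\rho).$$

Let $Y$ be the consumption of the smallest-index maximizer of $R_a-\lambda^{*\mathrm T}B_a$.

**Assumption 3.2 (Random Consumption).** $\Sigma=\operatorname{Cov}(Y)\succ0$.

These assumptions are in force throughout. The expansion of Chen and Zhang reads
$$V_n^{\mathrm{OPT}}=n\phi-\Gamma\log n+O(1),\qquad\Gamma=\tfrac12\operatorname{tr}(Q\Sigma).\tag{5}$$
Section 6.4 recovers (5) from our propositions, so their remaining conditions need not be checked.

We say that the blocks of $\mathcal S$ *interact* if $H$, or equivalently $Q$, is not block diagonal with respect to $\mathcal S$.

## 4 The Main Results

Define the separable correction coefficient by
$$\begin{aligned}\Gamma^{\mathcal S}&=\tfrac12\max\{\operatorname{tr}(D\Sigma): D\text{ block diagonal},\ 0\preceq D\preceq Q\}\\&=\tfrac12\min\{\operatorname{tr}(QX):X\succeq0,\ X_{SS}\succeq\Sigma_{SS}\text{ for all }S\in\mathcal S\}.\end{aligned}\tag{6}$$
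The two programs are dual and strictly feasible. Their values therefore agree and are attained.

**Theorem 4.1 (Logarithmic Correction of Separable Bounds).** *For every partition $\mathcal S$,*
$$V_n^{\mathcal S}=n\phi-\Gamma^{\mathcal S}\log n+O(1).$$
*We have $0<\Gamma^{\mathcal S}\le\Gamma$, with $\Gamma^{\mathcal S}<\Gamma$ if and only if the blocks interact. In contrast, $V_n^{\mathrm{PAIR}}=V_n^{\mathrm{OPT}}+O(1)$.*

For the policies, let $K$ be the block-diagonal matrix with blocks $(H_{SS})^{-1}$. Let $o_1,\dots,o_m$ be orthonormal eigenvectors of $K^{1/2}HK^{1/2}$, with eigenvalues $\mu_1,\dots,\mu_m>0$. Set
$$\mu=\min_j\mu_j,\qquad s_j=o_j^{\mathrm T}K^{1/2}\Sigma K^{1/2}o_j>0.$$

**Theorem 4.2 (Phase Transition).** *Let $\pi$ be the fluid decomposition policy or the DP decomposition policy. Then*
$$V_n^{\mathrm{OPT}}-V_n^\pi=\begin{cases}\displaystyle\sum_{j}\frac{s_j(\mu_j-1)^2}{2\mu_j(2\mu_j-1)}\,\log n+O(1),&\mu>1/2,\\[2ex]\displaystyle\frac18\sum_{j:\mu_j=1/2}s_j\,\log^2n+O(\log n\log\log n),&\mu=1/2,\\[2ex]\Theta\big(n^{(1-2\mu)/(2-2\mu)}\big),&\mu<1/2.\end{cases}\tag{7}$$

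The eigenvalues measure how strongly a policy reacts to an imbalance $\xi$. The dynamic fluid policy changes expected consumption by $\xi$, whereas a decomposition policy changes it by approximately $HK\xi$. In the $j$th eigendirection, it thus delivers $\mu_j$ times the required correction. Since $\operatorname{tr}(HK)=m$, the eigenvalues average to one, and $\mu<1$ exactly when the blocks interact.

**Theorem 4.3 (Best Separable Bid Prices).** *The infimum of $V_n^{\mathrm{OPT}}-V_n^\pi$ over monotone $\mathcal S$-separable bid-price policies is $\Theta(\log n)$ if the blocks interact, and $O(1)$ otherwise.*

**Remark 4.1 (Removing the Polynomial Loss).** In either decomposition policy, replace $p_h$ by $(\lambda^*+k(p_h-\lambda^*))^+$ for a constant $k>1/(2\mu)$. This multiplies every $\mu_j$ by $k$. By Proposition 6.3, the gap becomes $O(\log n)$, without any re-solving.

## 5 Applications

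### 5.1 Network Revenue Management with Continuous Fares

Suppose that product $j$ is requested with probability $q_j$ and uses the legs $A_j\in\{0,1\}^m$. Its fare is integrable and has a density $f_j$ that is Hölder continuous near $A_j^{\mathrm T}\lambda^*$. Then
$$H=\sum_jw_jA_jA_j^{\mathrm T},\qquad w_j=q_jf_j(A_j^{\mathrm T}\lambda^*).$$
Assumption 3.1 holds if $\lambda^*>0$ and the vectors $A_j$ with $w_j>0$ span $\mathbb R^m$. Assumption 3.2 follows, because $Y$ takes each of these values, and also zero, with positive probability. Blocks interact exactly when some product with $w_j>0$ uses legs from two blocks.

In a hub-and-spoke network, each product uses either one leg, or one inbound and one outbound leg. Let $w_{\mathrm{loc}}$ and $w_{\mathrm{con}}$ be the total weights of these two kinds of products. Take singleton blocks, and let $x_i=1$ on inbound legs and $x_i=-1$ on outbound legs. Then
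$$\mu\le\frac{x^{\mathrm T}Hx}{\sum_iH_{ii}x_i^2}=\frac{w_{\mathrm{loc}}}{w_{\mathrm{loc}}+2w_{\mathrm{con}}}.$$
Whenever $2w_{\mathrm{con}}>w_{\mathrm{loc}}$, DP decomposition therefore has a polynomial gap, with exponent at least $\frac12-\frac{w_{\mathrm{loc}}}{4w_{\mathrm{con}}}$.

### 5.2 A Two-Leg Network with Uniform Fares

With probability $\beta\in(0,1)$, a request uses both legs and has a fare uniform on $[0,2]$. Otherwise, it uses one uniformly chosen leg and has a fare uniform on $[0,1]$. Let $\rho_1=\rho_2=(1+\beta)/4$. Then $\lambda^*=(1/2,1/2)$ and
$$H=\frac12\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix},\qquad\Sigma_{11}=\Sigma_{22}=\rho_1(1-\rho_1),\qquad\Sigma_{12}=\frac\beta2-\rho_1^2.$$
By symmetry, $D=\frac{2}{1+\beta}I$ is optimal in (6). Hence
$$\Gamma^{\mathcal S}=\frac{3-\beta}{8},\qquad V_n^{\mathcal S}-V_n^{\mathrm{OPT}}=\frac{\beta}{2(1+\beta)}\log n+O(1).$$

Here $K=2I$, and the smallest eigenvalue is $\mu=1-\beta$, with corresponding variance $s_j=(1-\beta)/2$. The gap of DP decomposition is $\Theta(\log n)$ for $\beta<1/2$. It is asymptotic to $\frac1{32}\log^2n$ for $\beta=1/2$, and it is $\Theta(n^{1-1/(2\beta)})$ for $\beta>1/2$.

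## 6 Proofs of Theorems 4.1–4.3

### 6.1 Origin of the Semidefinite Program and the Threshold

This subsection is motivation only. Substitute $h\mathcal V(\lambda^*)+\lambda^{*\mathrm T}c-\frac h2\xi^{\mathrm T}D\xi$ into (2). To leading order, the slack is
$$\tfrac12\xi^{\mathrm T}(D-DHD)\xi+\frac{\operatorname{tr}(D\Sigma)}{2h}.$$
The first term is nonnegative for all $\xi$ exactly when $0\preceq D\preceq Q$. The second can be subtracted from the certificate, and it sums to a logarithm. Separability forces $D$ to be block diagonal, which suggests (6).

Under a decomposition policy, an inventory shock in the slowest direction shrinks by the factor $(h/k)^\mu$ between horizons $k$ and $h$. If $\mu<1/2$, early shocks dominate, and their total has size $h^\mu n^{1/2-\mu}$. This becomes comparable to the whole remaining inventory at $h=n^{(1-2\mu)/(2-2\mu)}$.

### 6.2 Comparing Separable Bounds with the Fluid Benchmark

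**Proposition 6.1 (Construction of Certificates).** *Let $D\ne0$ satisfy $0\preceq D\preceq Q$. There is a certificate with*
$$v_n(n\rho)\le n\phi-\tfrac12\operatorname{tr}(D\Sigma)\log n+C.$$
*If $D$ is block diagonal, it can be chosen $\mathcal S$-separable. If $D=Q$, it can be chosen as a sum of functions of at most two coordinates.*

The quadratic trial function is accurate only near $\xi=0$. Appendix B damps each of its monomials separately. The damping is slow enough to act almost like a common factor, which gives (2) at all states without coupling further coordinates.

**Proposition 6.2 (Limit of Separable Certificates).** *Let $X$ be feasible for the minimization in (6). Every $\mathcal S$-separable certificate satisfies*
$$v_n(n\rho)\ge n\phi-\tfrac12\operatorname{tr}(QX)\log n-C,$$
*where $C$ does not depend on the certificate.*

The expectation of a separable function depends only on the block marginals. Appendix C therefore changes the dependence between blocks in every period, so that the consumption targets have covariance approximately $X/h$. No smoothness of the certificate is needed.

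### 6.3 Comparing Bid-Price Policies with the Fluid Benchmark

A bid-price policy has *gain* $K\succ0$ if, for some $r,h_0,C>0$ independent of $n$,
$$\|p_h(c)-\lambda^*+K\xi\|\le C\big(\|\xi\|^2+1/h\big)^{(1+\alpha)/2}\quad\text{whenever }h\ge h_0,\ \|\xi\|\le r.\tag{8}$$
For any symmetric $K\succ0$, define $\mu_j,s_j,\mu$ as in Section 4.

**Proposition 6.3 (Performance for a Given Gain).** *If $\pi$ has gain $K$ and $\mu>1/2$, then*
$$n\phi-V_n^\pi=\sum_j\frac{\mu_js_j}{2(2\mu_j-1)}\log n+O(1).$$
*If $\mu\le1/2$, then $n\phi-V_n^\pi$ is given by the corresponding line of (7).*

**Proposition 6.4 (Gain of the Decomposition Policies).** *Both decomposition policies have the block-diagonal gain with blocks $(H_{SS})^{-1}$.*

**Proposition 6.5 (Unavoidable Loss).** *If the blocks interact, there is a constant $C$ such that every monotone $\mathcal S$-separable bid-price policy satisfies*
$$V_n^\pi\le n\phi-(\Gamma+1/C)\log n+C.$$

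These propositions are proved in Appendices D, E, and F, respectively.

### 6.4 Completion of the Proofs

For $K\succ0$, consider the prices
$$p_h(c)=\operatorname*{arg\,min}_{\lambda\ge0}\big\{\lambda^{\mathrm T}\xi+\tfrac12(\lambda-\lambda^*)^{\mathrm T}K^{-1}(\lambda-\lambda^*)\big\}.\tag{9}$$
They equal $\lambda^*-K\xi$ for small $\xi$, so they have gain $K$. They are monotone and $\mathcal S$-separable when $K$ is block diagonal.

For $K=Q$, all $\mu_j$ equal one and $\sum_js_j=2\Gamma$. Propositions 6.1 and 6.3 give
$$n\phi-\Gamma\log n-C\le V_n^{\mathrm{OPT}}\le V_n^{\mathrm{PAIR}}\le n\phi-\Gamma\log n+C.$$
This proves (5) and the statement about pairs.

Applying Propositions 6.1 and 6.2 to optimizers $D$ and $X$ of (6) gives the expansion of $V_n^{\mathcal S}$. Small multiples of $I$ are feasible in the maximization, so $\Gamma^{\mathcal S}>0$. Since $\Sigma\succ0$, the difference $\Gamma-\Gamma^{\mathcal S}=\frac12\operatorname{tr}((Q-D)\Sigma)$ vanishes exactly when $Q$ is feasible. Theorem 4.1 follows.

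Theorem 4.2 follows from Propositions 6.3 and 6.4, equation (5), and the identity $\Gamma=\frac12\sum_js_j/\mu_j$.

Proposition 6.5 gives the lower bound in Theorem 4.3. For the upper bounds, use (9) with $K=kI$ for large $k$, or with $K=Q$ if the blocks do not interact. ∎

## 7 Conclusion

Decomposition affects bounds and policies differently. Separable bounds retain the part of the logarithmic correction given by (6), and pairwise terms recover the rest. The classical decomposition policy can lose a power of the horizon, because its prices react too weakly to imbalances between resources.

Our results concern smooth instances in which all resources bind, and the prices charged for other resources in (3) and (4) stay fixed over time. Models with finitely many fares are not covered. The performance of the policy induced by an optimal separable certificate, and the best logarithmic coefficient in Theorem 4.3, remain open.

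## References

Adelman, D. (2007), 'Dynamic bid prices in revenue management', *Operations Research* **55**(4).

Adelman, D., Barz, C. and Olivares-Nadal, A. V. (2025), 'Dynamic basis function generation for network revenue management', arXiv:2502.16830.

Bray, R. L. (2025), 'Logarithmic regret in multisecretary and online linear programs with continuous valuations', *Operations Research* **73**(4).

Brown, D. B. and Zhang, J. (2023), 'On the strength of relaxations of weakly coupled stochastic dynamic programs', *Operations Research* **71**(6).

Chen, C. and Zhang, J. (2026), 'Dynamic fluid policy for online resource allocation: Logarithmic correction and constant optimality gap', preprint.

Chung, K. L. (1954), 'On a stochastic approximation method', *Annals of Mathematical Statistics* **25**(3).

Farias, V. F. and Van Roy, B. (2007), 'An approximate dynamic programming approach to network revenue management', technical report, Stanford University.

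Hall, P. and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press.

Janson, S. (2004), 'Functional limit theorems for multitype branching processes and generalized Pólya urns', *Stochastic Processes and their Applications* **110**(2).

Jasin, S. (2014), 'Reoptimization and self-adjusting price control for network revenue management', *Operations Research* **62**(5).

Kunnumkal, S. and Talluri, K. (2016), 'On a piecewise-linear approximation for network revenue management', *Mathematics of Operations Research* **41**(1).

Laumer, S. and Barz, C. (2023), 'Reductions of non-separable approximate linear programs for network revenue management', *European Journal of Operational Research* **309**(1).

Liu, Q. and van Ryzin, G. (2008), 'On the choice-based linear programming model for network revenue management', *Manufacturing & Service Operations Management* **10**(2).

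Lyu, J. (2026), 'Resource-adaptive stochastic gradient descent for online linear programming without re-solving', arXiv:2609.28263.

Shapiro, A. (1982), 'Weighted minimum trace factor analysis', *Psychometrika* **47**(3).

Talluri, K. (2009), 'On bounds for network revenue management', working paper, Universitat Pompeu Fabra.

Talluri, K. and van Ryzin, G. (2004), *The Theory and Practice of Revenue Management*, Kluwer.

Topaloglu, H. (2009), 'Using Lagrangian relaxation to compute capacity-dependent bid prices in network revenue management', *Operations Research* **57**(3).

Villani, C. (2009), *Optimal Transport: Old and New*, Springer.

Vossen, T. W. M. and Zhang, D. (2015), 'Reductions of approximate linear programs for network revenue management', *Operations Research* **63**(6).

Wang, Y. and Wang, H. (2022), 'Constant regret resolving heuristics for price-based revenue management', *Operations Research* **70**(6).

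Zhang, D. (2011), 'An improved dynamic programming decomposition approach for network revenue management', *Manufacturing & Service Operations Management* **13**(1).

Zhang, J. (2026), 'Tight lower bounds for the multi-secretary problem via Bellman certificates', arXiv:2607.02150.

## A Preliminaries

Apart from the notation introduced here, auxiliary symbols are local to each appendix unless stated otherwise.

### A.1 Standard Results

1. *Maximal Azuma–Hoeffding inequality.* A martingale started at zero, with increments bounded by $d_k$, satisfies $\mathbb P(\max_k|M_k|\ge x)\le2\exp(-x^2/(2\sum_k d_k^2))$.
2. *Martingale central limit theorem* (Hall and Heyde 1980, Corollary 3.1, with the Cramér–Wold device). Consider a martingale-difference array whose increments are bounded by numbers tending to zero. If its summed conditional covariances converge in probability to a constant matrix, its row sums converge in law to the centered Gaussian with that covariance.
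3. *Kantorovich–Rubinstein duality* (Villani 2009, Chapter 5). For two laws on $\mathbb R^d$ with finite means, the minimum of $\mathbb E\|X-X'\|$ over couplings is attained. It equals the supremum of $\mathbb Ef(X)-\mathbb Ef(X')$ over 1-Lipschitz $f$.

### A.2 Score Loss and Consumption

Let $G(u)=\mathcal V(\lambda^*+u)-\mathcal V(\lambda^*)+\rho^{\mathrm T}u$. Local smoothness and global Lipschitz continuity give
$$0\le G(u)\le\tfrac12u^{\mathrm T}Hu+C\|u\|^2\min\{1,\|u\|^\alpha\},\qquad u\in\mathbb R^m.\tag{10}$$

A *rule* $a$ selects an action as a measurable function of $\theta$. Its score loss at $\lambda$ is
$$\ell(a,\lambda)=\mathcal V(\lambda)-\mathbb E[R_a-\lambda^{\mathrm T}B_a]\ge0.$$
The rule is *greedy at $\lambda$* if this loss is zero.

**Lemma A.1.** *There are constants $r_0,C>0$ with the following properties.*

1. *For every rule $a$ and every $\lambda$, we have $\mathbb E\|B_a-Y\|\le C(\sqrt{\ell(a,\lambda)}+\|\lambda-\lambda^*\|)$.*
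2. *If $a$ is greedy at $\lambda^*+u$ and $\|u\|\le r_0$, then*
$$\mathbb EB_a=-\nabla\mathcal V(\lambda^*+u)=\rho-Hu+O(\|u\|^{1+\alpha}),$$
$$\operatorname{Cov}(B_a)=\Sigma+O(\|u\|),\qquad\ell(a,\lambda^*)=\tfrac12u^{\mathrm T}Hu+O(\|u\|^{2+\alpha}).$$
3. *If $a$ is greedy at $p$ and $\|\lambda-\lambda^*\|\le r_0$, then $\ell(a,\lambda)\ge\min\{1,\|p-\lambda\|^2\}/C$.*

*Proof.* Choose $r_0$ so that $\mathcal V$ has a Hölder Hessian and is strongly convex on the closed ball of radius $2r_0$ about $\lambda^*$. If $a$ is greedy at $p$, then for all $\lambda$,
$$\ell(a,\lambda)=\mathcal V(\lambda)-\mathcal V(p)+(\lambda-p)^{\mathrm T}\mathbb EB_a\ge0.\tag{11}$$
Thus $-\mathbb EB_a$ is a subgradient of $\mathcal V$ at $p$. In particular, $\mathbb EY=\rho$.

*Part 1.* Let $f(\lambda)=\max_{a'}\{R_{a'}-\lambda^{\mathrm T}B_{a'}\}$ and
$$b(\lambda)=f(\lambda)-f(\lambda^*)+(\lambda-\lambda^*)^{\mathrm T}Y\ge0.$$
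Then $\mathbb Eb(\lambda)=G(\lambda-\lambda^*)$. Let $g=f(\lambda)-R_a+\lambda^{\mathrm T}B_a$ be the realized score loss. Since $f(\lambda')\ge R_a-\lambda'^{\mathrm T}B_a$,
$$(\lambda'-\lambda)^{\mathrm T}(Y-B_a)\le g+b(\lambda')-b(\lambda)\le g+b(\lambda').$$
Take $\lambda'=\lambda\pm se_i$, where $e_i$ is a unit coordinate vector. By (10),
$$s\,\mathbb E|Y_i-B_{ai}|\le\ell(a,\lambda)+C(s^2+\|\lambda-\lambda^*\|^2).$$
Choose $s=\sqrt{\ell(a,\lambda)}+\|\lambda-\lambda^*\|$, or let $s\downarrow0$ if this number is zero.

*Part 2.* The formulas for the mean and the loss follow from (11) and Taylor's theorem. The covariance formula follows from Part 1 and bounded consumption.

*Part 3.* The convex function $\ell(a,\cdot)$ is minimized at $p$, so it is nonincreasing along the segment from $\lambda$ to $p$. It is strongly convex on the initial piece of length $d=\min\{r_0,\|p-\lambda\|\}$. It therefore decreases by at least $d^2/C$ on that piece. ∎

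## B Proof of Proposition 6.1

### B.1 A Damped Quadratic

Let the columns of $U$ be an orthonormal basis of the range of $D$. For the block-diagonal statement, use eigenvectors of $D$ that are each supported in one block. For the pairwise statement, use $U=I$. Put
$$\hat D=U^{\mathrm T}DU\succ0,\qquad x=U^{\mathrm T}\xi,\qquad t=\|x\|,\qquad t_{ij}=\sqrt{(x_i^2+x_j^2)/2}\le t.$$
For $\kappa\in(0,\alpha]$ and $M\ge1$, define
$$\chi(s)=\frac1{1+Ms^\kappa},\qquad\Psi(\xi)=\frac12\sum_{i,j}\hat D_{ij}x_ix_j\chi(t_{ij}).$$
In both cases, $\Psi$ has the required separability. Until $\kappa$ and $M$ are fixed, constants do not depend on them.

Write $\chi=\chi(t)$ and $\varsigma=\chi(1-\chi)$. For $0<s\le t$, we have $\chi(s)\le(t/s)^\kappa\chi$. Hence
$$0\le\chi(s)-\chi=\big(1-(s/t)^\kappa\big)\chi(s)(1-\chi)\le\big((t/s)^\kappa-1\big)\varsigma\le\kappa\varsigma t/s.$$
Also, $s^2|\chi'(s)|=\kappa s\chi(s)(1-\chi(s))\le\kappa\varsigma t$, because $s\chi(s)$ and $1-\chi(s)$ are increasing. Apply these bounds to each term of $\Psi$. With $g=\nabla\Psi(\xi)$, we obtain
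$$\Psi=\tfrac12\chi\,\xi^{\mathrm T}D\xi+O(\kappa\varsigma t^2),\qquad g=\chi D\xi+O(\kappa\varsigma t),\qquad\xi^{\mathrm T}g=\chi\,\xi^{\mathrm T}D\xi+O(\kappa\varsigma t^2).$$
In particular, $\|g\|\le C\chi t\le Ct^{1-\kappa}/M$.

The condition $0\preceq H^{1/2}DH^{1/2}\preceq I$ implies $DHD\preceq D$. Moreover, $\|g\|^{2+\kappa}\le C\chi^2t^{2+\kappa}=C\varsigma t^2/M$. Thus (10) yields
$$\Upsilon(\xi)\triangleq\xi^{\mathrm T}g-\Psi(\xi)-G(-g)\ge\tfrac12\varsigma\,\xi^{\mathrm T}D\xi-C(\kappa+1/M)\varsigma t^2.$$

Since $\xi^{\mathrm T}D\xi\ge t^2/C$, we can fix $\kappa$ small and then $M$ large so that, whenever $\xi+\rho\in[0,2\bar b]^m$,
$$\Upsilon(\xi)\ge t^{2+\kappa}/C,\qquad\|g\|\le\min\{r_0,\min_i\lambda_i^*\}.\tag{12}$$
Finally, $|\chi(s)-1|+s|\chi'(s)|+s^2|\chi''(s)|\le Cs^\kappa$. Hence $\Psi$ is twice continuously differentiable, and
$$\|\nabla^2\Psi(\xi)-D\|\le Ct^\kappa,\qquad\|g-D\xi\|\le Ct^{1+\kappa}.\tag{13}$$

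### B.2 The One-Period Residual

Define $P_h(c)=h\mathcal V(\lambda^*)+\lambda^{*\mathrm T}c-h\Psi(c/h-\rho)$. Fix $h\ge2$ and $c\in[0,h\bar b]^m$. After action $a$, the imbalance is $\xi+(\xi+\rho-B_a)/(h-1)$.

For a rule $a$, put $\ell=\ell(a,\lambda^*-g)$, which we may assume is finite. Taylor's theorem and (13) give
$$P_h(c)-\mathbb E[R_a+P_{h-1}(c-B_a)]=\ell+\Upsilon(\xi)+\frac{\mathbb E[(B_a-\rho)^{\mathrm T}D(B_a-\rho)]}{2h}+O\Big(\frac{t^\kappa+h^{-\kappa}}h\Big).$$
By Lemma A.1(1), the expectation on the right is at least $\operatorname{tr}(D\Sigma)-C(\sqrt\ell+t)$. Young's inequality absorbs $C\sqrt\ell/h$ and $Ct^\kappa/h$ into half of $\ell$ and half of the lower bound in (12). The cost is $O(h^{-1-\kappa/2})$. Therefore
$$P_h(c)-\mathbb E[R_a+P_{h-1}(c-B_a)]\ge\varepsilon_h+\frac\ell2+\frac{t^{2+\kappa}}C,\tag{14}$$
where $\varepsilon_h=\operatorname{tr}(D\Sigma)/(2h)-C_1h^{-1-\kappa/2}$ for a constant $C_1$.

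### B.3 Extension to All States

Set $v_0=0$ and
$$v_h(c)=P_h(c\wedge h\bar b)-\sum_{k=2}^h\varepsilon_k+C_2,\qquad h\ge1.$$
Choose $C_2$ so that $v_1\ge\bar r$, which gives (2) for $h=1$. Coordinatewise clipping preserves separability.

Let $h\ge2$ and $\bar c=c\wedge h\bar b$. Every action feasible at $c$ satisfies
$$0\le(c-B_a)\wedge(h-1)\bar b\le\bar c-B_a.$$
By (12), $P_{h-1}$ is nondecreasing on $[0,h\bar b]^m$. Applying (14) at $\bar c$, we find that every feasible rule satisfies
$$v_h(c)-\mathbb E[R_a+v_{h-1}(c-B_a)]\ge\tfrac12\ell(a,\lambda^*-g)+t^{2+\kappa}/C\ge0,\tag{15}$$
where $g$ and $t$ are evaluated at $\bar c/h-\rho$. Thus $(v_h)$ is a certificate. Since $P_n(n\rho)=n\phi$, its value is $n\phi-\frac12\operatorname{tr}(D\Sigma)\log n+O(1)$. ∎

## C Proof of Proposition 6.2

### C.1 The Re-Coupled Process

Let $W$ be centered Gaussian with covariance $X$. For each block, define
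$$Z_S=\Sigma_{SS}(X_{SS})^{-1}W_S+W'_S,$$
where $W'_S$ is an independent centered Gaussian with covariance $\Sigma_{SS}-\Sigma_{SS}(X_{SS})^{-1}\Sigma_{SS}\succeq0$. Then $\operatorname{Cov}(Z_S)=\operatorname{Cov}(W_S,Z_S)=\Sigma_{SS}$. Hence $W_S-Z_S$ is independent of $Z_S$.

By the inverse function theorem and Lemma A.1(2), there is $r\in(0,\min_i\rho_i/2)$ with the following property. For each $w\in[-2r,2r]^m$, the rule $a_w$ that is greedy at a suitable price $\lambda^*-Qw+O(\|w\|^{1+\alpha})$ satisfies
$$\begin{gathered}\mathbb EB_{a_w}=\rho+w,\qquad\operatorname{Cov}(B_{a_w})=\Sigma+O(\|w\|),\\\mathbb ER_{a_w}=\phi+\lambda^{*\mathrm T}w-\tfrac12w^{\mathrm T}Qw+O(\|w\|^{2+\alpha}).\end{gathered}\tag{16}$$

Put $\sigma_h^2=\sum_{k=h}^{n-1}k^{-2}$. Let $N^h$ be $\sigma_h(W-Z)$ with each coordinate clipped to $[-r,r]$. Then $N^h_S$ is centered and independent of $Z_S$.

Fix a large constant $h_0$ such that all actions are feasible when $h\ge h_0$ and $\xi\in[-r,r]^m$. We construct measures $\nu_n,\dots,\nu_{h_0}$ on this cube, starting with the unit mass at zero. Given $\nu_h$, with total mass $q_h>0$, proceed as follows.

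1. For each $S$, take a coupling of the $S$-marginal of $\nu_h/q_h$ with $\sigma_hZ_S$ that minimizes the expected distance. Using fresh randomness, draw $\tilde\xi_S$ from its conditional law given $\sigma_hZ_S$.
2. Set $w=\tilde\xi+N^h$ and apply $a_w$ to a fresh opportunity. Let $\hat R_h$ be the reward, and put
$$\delta=\tilde\xi+\rho-B_{a_w},\qquad\xi'=\tilde\xi+\delta/(h-1).$$
3. Let $\nu_{h-1}$ be $q_h$ times the law of $\xi'$, restricted to $[-r,r]^m$.

Step 1 preserves the block marginals, and Step 2 only consumes inventory. All inventories therefore lie in the domain of the certificate.

For a separable certificate, Step 1 also preserves $A_h=\int v_h(h(\rho+\xi))\,d\nu_h$. Inequality (2) and $v_{h-1}\ge0$ give $A_h\ge q_h\mathbb E\hat R_h+A_{h-1}$. Consequently,
$$v_n(n\rho)\ge\sum_{h=h_0+1}^nq_h\,\mathbb E\hat R_h.\tag{17}$$

### C.2 Concentration

The increment $\delta$ is bounded. By (16) and the independence of $N_S^h$ and $\tilde\xi_S$,
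$$\mathbb E[\delta_S\mid\tilde\xi_S]=0,\qquad\mathbb E[\delta\delta^{\mathrm T}\mid\tilde\xi,w]=\Sigma+O(\|\tilde\xi\|+\|N^h\|).\tag{18}$$
Hoeffding's lemma gives, for each coordinate $i$ and each real $s$,
$$\int e^{s\xi_i}d\nu_{h-1}\le q_h\mathbb Ee^{s\xi'_i}\le e^{Cs^2/h^2}\int e^{s\xi_i}d\nu_h.$$
By iteration, these quantities are at most $e^{Cs^2/h}$. Chernoff's bound then yields $q_h-q_{h-1}\le2me^{-h/C}$, with $C$ independent of $h_0$. For large $h_0$, all masses are at least $1/2$, so the construction is well defined. Moreover,
$$1-q_h\le Ce^{-h/C},\qquad\mathbb E\|\tilde\xi\|^3\le Ch^{-3/2},\qquad\|\mathbb E\tilde\xi\|\le Ce^{-h/C}.\tag{19}$$
The last bound holds because $\int\xi\,d\nu_h$ changes only through the deletion in Step 3.

### C.3 Gaussian Approximation and Completion

Fix $h>h_0$, a block $S$, and a 1-Lipschitz function $f$ on $\mathbb R^S$ with $f(0)=0$. Set $\eta=h^{-2/3}$ and
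$$f_k(x)=\mathbb Ef\big(x+(\eta^2+\sigma_h^2-\sigma_k^2)^{1/2}Z_S\big),\qquad h\le k\le n.$$
The second and third derivatives of $f_k$ are bounded by $C/\eta$ and $C/\eta^2$, respectively. Also, $f_k(x)=\mathbb Ef_{k-1}(x+Z_S/(k-1))$.

Compare this Gaussian increment with $\delta_S/(k-1)$ by a third-order Taylor expansion. Equations (18) and (19) give
$$\Big|\int f_{k-1}(\xi_S)\,d\nu_{k-1}-\int f_k(\xi_S)\,d\nu_k\Big|\le C\big(\eta^{-1}k^{-5/2}+\eta^{-2}k^{-3}+e^{-k/C}\big).$$
The sum over $k>h$ is $O(h^{-2/3})$. In addition, $|f_h-f|\le C\eta$ and $|f_n(0)-\mathbb Ef(\sigma_hZ_S)|\le C\eta$. By Kantorovich–Rubinstein duality and (19), the coupling at horizon $h$ satisfies
$$\mathbb E\|\tilde\xi-\sigma_hZ\|\le Ch^{-2/3}.$$

Cauchy–Schwarz and the third-moment bound now give $\mathbb E\|\tilde\xi-\sigma_hZ\|^2\le Ch^{-13/12}$. The clipping in $N^h$ has mean squared error $O(h^{-2})$. Hence $\mathbb E\|w-\sigma_hW\|^2\le Ch^{-13/12}$, and
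$$\mathbb E[w^{\mathrm T}Qw]=\sigma_h^2\operatorname{tr}(QX)+O(h^{-25/24}).$$
Since $\sigma_h^2\le1/(h-1)$, equations (16) and (19) imply
$$q_h\mathbb E\hat R_h\ge\phi-\frac{\operatorname{tr}(QX)}{2(h-1)}-C\big(h^{-25/24}+h^{-1-\alpha/2}\big).$$
Substituting into (17) proves the proposition. ∎

## D Proof of Proposition 6.3

### D.1 Scales and Stopping Time

Let $T$ be the matrix with rows $o_j^{\mathrm T}K^{1/2}$, and let $\Lambda=\operatorname{diag}(\mu_j)$. Then $K=T^{\mathrm T}T$ and $THT^{\mathrm T}=\Lambda$. Let $c_h$ be the inventory with $h$ periods remaining, and put $z_h=T(c_h-h\rho)$. Define
$$(\epsilon_h^2,\ h_*)=\begin{cases}(h^{-1},\ 1),&\mu>1/2,\\(h^{-1}\log(en/h),\ \log n),&\mu=1/2,\\(h^{-1}(n/h)^{1-2\mu},\ n^{(1-2\mu)/(2-2\mu)}),&\mu<1/2.\end{cases}$$
With $\bar\mu=\min\{\mu,1/2\}$, the following bounds hold for $h\le k\le n$:
$$\epsilon_h^2\ge\frac1h,\qquad\epsilon_k\le\epsilon_h(h/k)^{1-\bar\mu},\qquad\sum_{l=h+1}^n(h/l)^{2\mu}\le Ch^2\epsilon_h^2.\tag{20}$$
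Also, $\epsilon_k\ge\epsilon_h/C$ when $k\le2h$.

Let $h_1=\lceil Lh_*\rceil$ for a large constant $L$, and take $n$ large enough that $h_1\le n/4$. Then $\epsilon_{h_1}\le CL^{-1/2}$. Constants in this appendix do not depend on $L$ until $L$ is fixed.

Put $\eta=\alpha/4$, so that $(1-\eta)(j+\alpha)\ge j+\eta$ for $j=1,2$. Stop at the remaining horizon
$$\tau=\max\{h\le n:h=h_1\text{ or }\|z_h\|>h\epsilon_h^{1-\eta}\},$$
and let $I_h=\mathbb 1\{h>\tau\}$. This indicator is known before the decision at horizon $h$.

For large $L$, all actions are feasible and (8) applies whenever $I_h=1$. On this event, Lemma A.1(2) gives
$$z_{h-1}=(I-\Lambda/h)z_h+\zeta_h+O(\epsilon_h^{1+\eta}),\qquad\ell_h=\frac{z_h^{\mathrm T}\Lambda z_h}{2h^2}+O(\epsilon_h^{2+\eta}).\tag{21}$$
Here $\ell_h$ is the conditional score loss at $\lambda^*$. The vector $\zeta_h$ is a bounded martingale difference with conditional covariance $T\Sigma T^{\mathrm T}+O(\epsilon_h^\eta)$.

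### D.2 Bounding Early Exits

For $k>h\ge h_1$, define
$$\Pi_j(h,k)=\prod_{l=h+1}^{k-1}(1-\mu_j/l)=(h/k)^{\mu_j}\big(1+O(1/h)\big),\qquad M_{h,j}=\sum_{k=h+1}^n\Pi_j(h,k)I_k\zeta_{k,j}.$$
Since $z_n=0$, iterating (21) shows that, for $h\ge\tau$,
$$\|z_h-M_h\|\le C\epsilon_h^{1+\eta}\sum_{k>h}(h/k)^{\mu+(1-\bar\mu)(1+\eta)}\le Ch\epsilon_h^{1+\eta}.\tag{22}$$
The last step holds because the exponent is at least $1+\eta/2$.

For large $L$, an exit at $k>h_1$ therefore requires $\|M_k\|\ge\frac12k\epsilon_k^{1-\eta}$. If $h\le k\le2h$, then $M_{k,j}\prod_{l=h+1}^k(1-\mu_j/l)$ is a partial sum of the martingale defining $M_{h,j}$, and the product is at least $1/C$. The maximal Azuma–Hoeffding inequality and (20) give, for $h>h_1$,
$$\mathbb P(h\le\tau\le2h)\le C\exp(-\epsilon_h^{-2\eta}/C)\le C\epsilon_h^4.$$
Summing first over dyadic intervals and then over $h$, we obtain
$$\mathbb P(\tau\ge h)\le C\epsilon_h^4\quad(h>h_1),\qquad\mathbb E\tau\le Ch_1.\tag{23}$$

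### D.3 Summing the Losses

For $h>h_1$, orthogonality of martingale differences and (23) yield
$$\mathbb EM_{h,j}^2=s_j\sum_{k=h+1}^n(h/k)^{2\mu_j}+O(h^2\epsilon_h^{2+\eta}).$$
Azuma–Hoeffding also gives $\mathbb EM_{h,j}^4\le Ch^4\epsilon_h^4$. Hence $\mathbb E[(1-I_h)M_{h,j}^2]\le Ch^2\epsilon_h^4$ by Cauchy–Schwarz. Together with (22), this shows that $\mathbb E[I_hz_{h,j}^2]$ has the same expansion as $\mathbb EM_{h,j}^2$.

Now telescope $h\mathcal V(\lambda^*)+\lambda^{*\mathrm T}c_h$ down to $\tau$. This gives
$$n\phi-V_n^\pi=\sum_{h>h_1}\mathbb E[I_h\ell_h]+\mathcal R,$$
where $\mathcal R$ is the expectation of $\tau\mathcal V(\lambda^*)+\lambda^{*\mathrm T}c_\tau$ minus the reward of the last $\tau$ periods. Weak duality gives $\mathcal R\ge0$. Rewards are nonnegative and $\|c_\tau\|\le\|c_{\tau+1}\|\le C\tau$, so $\mathcal R\le Ch_1$. By (20) and (21),
$$n\phi-V_n^\pi=\frac12\sum_j\mu_js_j\mathcal J(\mu_j)+O(h_1\epsilon_{h_1}^{2+\eta})+\mathcal R,\tag{24}$$
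where
$$\mathcal J(u)=\sum_{h=h_1+1}^nh^{-2}\sum_{k=h+1}^n(h/k)^{2u}.$$

Comparison with integrals gives
$$\mathcal J(u)=\frac{\log(n/h_1)}{2u-1}+O(1)\quad(u>1/2),\qquad\mathcal J(1/2)=\tfrac12\log^2(n/h_1)+O(\log n).$$
These estimates prove the cases $\mu\ge1/2$.

Suppose that $\mu<1/2$. By (20), every $\mathcal J(\mu_j)$ is at most $Ch_1\epsilon_{h_1}^2$. The terms with $h\le2h_1$ and $k>n/2$ give $\mathcal J(\mu)\ge h_1\epsilon_{h_1}^2/C$. Fix $L$ so large that the error term in (24) is at most half of the main term. Since $\epsilon_{h_1}=(h_*/h_1)^{1-\mu}$ is bounded away from zero, (24) is $\Theta(h_*)$. ∎

## E Proof of Proposition 6.4

For the fluid decomposition policy, apply the inverse function theorem to the first-order condition of (3). For small $\xi_S$, the unique minimizer is $\lambda_S^*-(H_{SS})^{-1}\xi_S+O(\|\xi_S\|^{1+\alpha})$, which proves (8).

For DP decomposition, fix a resource $i$ and drop its index from $J$, $\rho$, and $\lambda^*$. Let $\gamma=H_{ii}$. Let $\psi(x)$ be the value of $\mathcal V$ when resource $i$ has price $x$ and all other resources have their fluid prices.

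### E.1 A Monotone Recursion

Put $\Delta_h(k)=J_h(k)-J_h(k-1)$ for $k\ge1$, and $\Delta_h(0)=\infty$. Equation (4) gives $J_h(k)=J_{h-1}(k)+\psi(\Delta_{h-1}(k))$, where $\psi(\infty)$ is understood as a limit. Hence
$$\Delta_h(k)=\mathcal T\big(\Delta_{h-1}(k),\Delta_{h-1}(k-1)\big),\qquad\mathcal T(x,x')=x+\psi(x)-\psi(x').$$
The function $\psi$ is nonincreasing and 1-Lipschitz, so $\mathcal T$ is nondecreasing in both arguments. By induction, $\Delta_h(k)$ is nonincreasing in $k$.

Let $\varphi(x)=\min_{\lambda\ge0}\{\lambda x+\psi(\lambda)\}$. For $x$ near $\rho$, we have $J_h(\lfloor hx\rfloor)/h\to\varphi(x)$. The upper bound is weak duality. For the lower bound, use the static price $\varphi'(x')$ with $x'<x$, apply the law of large numbers, and let $x'\uparrow x$.

By monotonicity, $\Delta_h(k)$ lies between difference quotients of $J_h$ on either side of $k$. It follows that $\Delta_h(k)-\varphi'(k/h)\to0$ uniformly for $k/h$ near $\rho$. With $y=k-h\rho$, we obtain
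$$\Big|\Delta_h(k)-\lambda^*+\frac y{\gamma h}\Big|\le C_3|y/h|^{1+\alpha}+o(1)\tag{25}$$
as $h\to\infty$, uniformly for small $|y/h|$.

### E.2 Barriers

We sharpen (25) by comparison. Choose $M\ge4C_3+1$ large, then $r$ so small that $Mr^\alpha$ is small, and finally $h_0$ large. Set $L=r^2h_0$ and
$$\omega=\Big(\frac{y^2}{h^2}+\frac Lh\Big)^{1/2},\qquad w=M\omega^{1+\alpha},\qquad b^\pm(h,y)=-\frac y{\gamma h}\pm w.$$
We claim that
$$b^-\le\Delta_h(k)-\lambda^*\le b^+\qquad\text{for }h\ge h_0,\ |y|\le2rh.\tag{26}$$

If $h=h_0$ or $|y|\ge rh$, then $w\ge Mr^{1+\alpha}$, and (26) follows from (25). Otherwise, the points $(h-1,y+\rho)$ and $(h-1,y+\rho-1)$ lie in the region of (26). Let $x$ and $x'$ be the values of $b=b^\pm$ at these points. By induction and the monotonicity of $\mathcal T$, it suffices to prove
$$\pm\big[\mathcal T(\lambda^*+x,\lambda^*+x')-\lambda^*-b(h,y)\big]\le0.\tag{27}$$

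In the following estimates, we treat $h$ and $y$ as real variables, and constants do not depend on $M$, $r$, or $h_0$. Within distance two of $(h,y)$, the quantity $\omega$ changes by $O(1/h)$, and hence by at most a factor of two. Using $L/h\le\omega^2\le w$ and $\omega\le3r$, direct differentiation gives
$$|b|\le C\omega,\qquad\|\nabla b\|\le\frac Ch,\qquad|\partial_yw|\le\frac{CMr^\alpha}h,\qquad\|\nabla^2b\|+\|\nabla^2(b^2)\|\le\frac{Cw}{Lh}.$$
Since $\psi'(\lambda^*+x)=-\rho+\gamma x+O(|x|^{1+\alpha})$,
$$\mathcal T(\lambda^*+x,\lambda^*+x')-\lambda^*=(1-\rho)x+\rho x'+\frac\gamma2(x^2-x'^2)+O\Big(\frac w{Mh}\Big).$$
By Taylor's theorem, the bracket in (27) therefore equals
$$-\partial_hb+\gamma b\,\partial_yb+O\big((L^{-1}+M^{-1})w/h\big).$$

The linear part of $b$ cancels in the main term, leaving
$$-\partial_hb+\gamma b\,\partial_yb=\mp\Big(\partial_hw+\frac yh\partial_yw+\frac wh\Big)+\gamma w\,\partial_yw.$$
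Moreover,
$$\partial_hw+\frac yh\partial_yw=-\frac{1+\alpha}2\frac{Lw}{h^2\omega^2}\ge-\frac{1+\alpha}2\frac wh.$$
The left side of (27) is thus at most
$$\Big(-\frac{1-\alpha}2+C(M^{-1}+Mr^\alpha+L^{-1})\Big)\frac wh,$$
which is negative by the choice of constants. This proves (26). Since $\lfloor c_i\rfloor/(h-1)=c_i/h+O(1/h)$ for small imbalances, (8) follows. ∎

## F Proof of Proposition 6.5

### F.1 The Cost of Price Errors

Use the certificate and the exponent $\kappa$ from Appendix B with $D=Q$, so that $t=\|\xi\|$. Along the trajectory of any bid-price policy, define
$$\mathcal E_h=\min\big\{1,\ \|\xi_h\|^{2+\kappa}+\|p_h-\lambda^*+Q\xi_h\|^2\big\}.$$
Fix a positive $r<\min_i\min\{\rho_i/2,\bar b-\rho_i\}$, and consider $h$ larger than a suitable constant.

If $\|\xi_h\|>r$, the clipped imbalance has norm at least $r$. The residual in (15) is then at least $1/C$.

If $\|\xi_h\|\le r$, there is no clipping and all actions are feasible, so the policy is greedy at $p_h$. Lemma A.1(3), together with (12) and (13), shows that the residual is at least $\mathcal E_h/C$.

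All residuals are nonnegative and $\mathcal E_h\le1$. Telescoping therefore gives
$$V_n^\pi\le n\phi-\Gamma\log n+C-\frac1C\sum_{h=1}^n\mathbb E\mathcal E_h.\tag{28}$$

### F.2 A Positive Cost on Every Time Scale

**Lemma F.1.** *Suppose that the blocks interact. There are $\varepsilon_0>0$ and $N_0$ such that, for $N\ge N_0$, every monotone $\mathcal S$-separable bid-price policy started from any inventory at horizon $3N$ satisfies*
$$\sum_{h=N+1}^{3N}\mathbb E\mathcal E_h\ge\varepsilon_0.$$

*Proof.* Suppose not. Then the sum tends to zero along some sequence of integers $N\to\infty$, policies, and deterministic starting inventories. Choose $k=k_N\in(N,2N]$ with $N\,\mathbb E\mathcal E_k\to0$. Passing to a subsequence, assume that $k/N\to\vartheta\in[1,2]$.

Write $\xi_{h-1}=\xi_h+\delta_h/(h-1)$, where $\delta_h=\xi_h+\rho-B_{a_h}$. Let $A_h=\{\mathcal E_h\le r'\}$ for a small constant $r'>0$. By Markov's inequality, all the events $A_h$ in the window hold with probability tending to one.

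On $A_h$, all actions are feasible and Lemma A.1(2) applies. With $u=p_h-\lambda^*$, the conditional mean of $\delta_h$ is
$$H(u+Q\xi_h)+O(\|u\|^{1+\alpha})=O(\mathcal E_h^{1/2}),$$
where we used $\kappa\le\alpha$. Its conditional covariance is $\Sigma+O(\mathcal E_h^{1/3})$.

Consider $\sqrt N\sum_{h=k+1}^{3N}\mathbb 1_{A_h}\delta_h/(h-1)$. By Cauchy–Schwarz, its predictable part has expected norm at most $C(\sum_h\mathbb E\mathcal E_h)^{1/2}$, which tends to zero. Its martingale increments are $O(N^{-1/2})$, and their summed conditional covariances converge in probability to $(1/\vartheta-1/3)\Sigma\succ0$. Hence $\sqrt N(\xi_k-\xi_{3N})$ converges in law to a Gaussian with full support. By the choice of $k$, we also have
$$\sqrt N\,(p_k-\lambda^*+Q\xi_k)\to0\quad\text{in probability}.$$

Fix $x\in\mathbb R^m$. The two limits allow us to select imbalances $\xi^N$ and $\hat\xi^N$ at horizon $k$ such that $\sqrt N(\xi^N-\hat\xi^N)\to x$ and the price at each is $\lambda^*-Q\xi+o(N^{-1/2})$. Apply monotonicity to these two states and pass to the limit. For every block $S$, this gives
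$$x_S^{\mathrm T}Q_{SS}x_S+x_S^{\mathrm T}Q_{SS^c}x_{S^c}\ge0.$$
Since $x$ is arbitrary, $Q_{SS^c}=0$ for every $S$. This contradicts the assumption that the blocks interact. ∎

Apply Lemma F.1 to each window $(3^j,3^{j+1}]$ contained in $[N_0,n]$, conditionally on the inventory at its start. There are at least $\log_3n-C$ such windows. Substituting into (28) proves Proposition 6.5. ∎
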